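\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cT}{\mathsf{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\oL}{\overline{\mathcal{L}}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\te}{\tilde e}
\newcommand{\dth}{\dot\theta}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corr}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{How Data Augmentation Schedules Determine\\ the Invariance of Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

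\begin{document}
\maketitle

\begin{abstract}
In linear regression, input noise of vanishing strength $\sigma_t$ can erase the initialization only if the learning rates $\eta_t$ satisfy $\sum_t\eta_t\sigma_t^2=\infty$. We show that for nonlinear models this is the first of an infinite sequence of thresholds. At a non-degenerate limit of augmented (S)GD, the trained model is invariant to the augmentation to order $j$ at the training points if and only if $\sum_t\eta_t\sigma_t^{2j}=\infty$. The schedule imposes no other equation: the limit has a density on the manifold cut out by these invariances. We also prove convergence, find its rate for power law schedules, and identify the limit for weak schedules as the endpoint of a cascade of gradient flows on nested manifolds. These results hold for arbitrary smooth models along bounded, non-degenerate trajectories. We verify this hypothesis for all time for kernel models and for wide networks of any depth. The main tool is a single Lyapunov function that controls all the time scales of the problem at once.
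\end{abstract}

\section{Introduction}

Data augmentation is meant to teach a model that certain changes to its input should not change its output. The strength of the augmentation is often varied during training, together with the learning rate. An overparameterized model has many ways to fit its data, so this joint schedule helps decide which model is obtained.

Hanin and Sun \cite{HS} began the study of such schedules as a problem in stochastic optimization. They asked when augmented gradient descent converges, how fast, and to which point, and they gave answers for linear regression. For input noise of strength $\sigma_t\to0$ and learning rates $\eta_t\to0$, they proved convergence to the minimum norm interpolant when
\begin{equation}\label{eq:HS}
\sum_t\eta_t\sigma_t^2=\infty\qquad\text{and}\qquad\sum_t\eta_t^2\sigma_t^2<\infty .
\end{equation}
They singled out kernels and neural networks as the most important case left open. We take up that case, where their questions become:
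\begin{enumerate}
\item Does training converge when the loss is non-convex and its curvature degenerates as $\sigma_t\to0$? If so, how fast?
\item What remains of the augmentation in the limiting model, once its strength has gone to zero?
\end{enumerate}

Both answers are governed by one integer. Define the \emph{order} of a schedule to be
\begin{equation}\label{eq:order}
k:=\sup\Big\{j\geq0~:~\sum_t\eta_t\sigma_t^{2j}=\infty\Big\}.
\end{equation}
We show that a wide network trained with input noise under a schedule of order $k$ converges to a function $f_\infty$ with
\[
f_\infty(x_i)=y_i,\qquad \nabla_xf_\infty(x_i)=0,\quad\dots,\quad\nabla_x^kf_\infty(x_i)=0
\]
at every training point, and that its derivatives of order $k+1$ do not all vanish there. For example, take $\eta_t\asymp t^{-1/2}$ and $\sigma_t^2\asymp t^{-y}$. If $y>\frac12$, the network merely interpolates. If $\frac14<y\le\frac12$, its input gradients vanish as well. If $\frac16<y\leq\frac14$, so do its input Hessians. Our contributions are:
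\begin{enumerate}
\item For arbitrary smooth models and augmentations, we prove that bounded non-degenerate trajectories converge, and that $\sum_t\eta_t\sigma_t^{2j}=\infty$ is necessary and sufficient for invariance of order $j$ (Theorem \ref{thm:main} and Corollary \ref{cor:iff}). The model may move far from its linearization, and no analog of the second condition in \eqref{eq:HS} is needed.
\item We identify the limit for weak schedules (Theorem \ref{thm:cascade}) and the leading term of the error for power law schedules (Theorem \ref{thm:rate}).
\item We remove all hypotheses on the trajectory for kernel models (\S\ref{sec:kernel}) and for randomly initialized networks of any depth and large finite width (\S\ref{sec:wide}).
\end{enumerate}

\section{Related Work}

Bishop \cite{Bishop} showed that weak input noise acts to leading order as a penalty on input gradients, and Leen \cite{Leen} treated general transformations. Higher order terms appear in \cite{Rifai,Camuto}. For kernels, \cite{Dao} expands the augmented loss to second order, \cite{ZL} studies its regularized minimizer as the noise tends to zero, and \cite{Ding} obtains statistical rates for gradient descent on noise-smoothed data. These works do not vary the augmentation along the trajectory. Our results show that the higher order terms, negligible in the loss at any late time, determine the limit of training.

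Convex optimization with a vanishing penalty has a long history, including hierarchical minimization with several penalties \cite{AC,Cabot}. For SGD, the closest results to ours are \cite{HS} and the work of Kassing, Weissmann and D\"oring \cite{KWD}, who treat smooth convex losses with a decaying ridge penalty and list non-convex losses as an open direction.

For non-convex losses, Li, Wang and Arora \cite{LWA} and Shalova, Schlichting and Peletier \cite{SSP} use Katzenberger's method \cite{Katz} to describe the motion of noisy gradient descent along the zero loss manifold. The second flow in our cascade is the constrained gradient flow of \cite{SSP}. Their theorems concern constant hyperparameters and bounded intervals of one rescaled time. We follow a trajectory for infinite time, through arbitrarily many time scales. Our Lyapunov function is built from correctors in the spirit of the perturbed test function method \cite{KY}. The new ingredient is a construction adapted to a whole nested family of manifolds. Our proof of absolute continuity uses the idea behind the Bouleau--Hirsch criterion \cite{BH}.

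Finally, wide networks are known to stay close to their linearization \cite{JGH,Lee,LZB}, and \cite{CH} proves convergence when first derivatives are fitted explicitly. The usual arguments for infinite time use a fixed loss and a positive lower bound on the relevant eigenvalues of the tangent kernel. Here those eigenvalues have sizes $1,\sigma_t^2,\sigma_t^4,\dots$, so there is no such bound.

\section{Time-varying Monro-Robbins for nonlinear models}\label{sec:main}

We describe a model and an augmentation together by residuals $r_i(\theta,z)\in\R$. Here $i\in\{1,\dots,N\}$ indexes the data, $\theta\in\R^p$ is the trainable parameter, and $z\in\R^d$ parameterizes the augmentation. The basic example is
\begin{equation}\label{eq:resid}
r_i(\theta,z)=f(T_i(z);\theta)-y_i,\qquad T_i(0)=x_i .
\end{equation}
At strength $\sigma$ we take $z=\sigma\xi$ with $\xi\sim\mu$. We assume throughout:
\begin{itemize}
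\item[(A1)] Each $r_i$ is smooth, and each of its partial derivatives of order $\geq 0$ is bounded by a polynomial in $|z|$, locally uniformly in $\theta$.
\item[(A2)] The law $\mu$ has all moments, and no non-zero polynomial vanishes $\mu$-almost everywhere.
\end{itemize}
This covers the following cases.
\begin{itemize}
\item \textbf{Additive noise:} $T_i(z)=x_i+z$, with $\mu$ Gaussian, uniform or Laplace.
\item \textbf{Smooth transformations:} $T_i(z)$ is $x_i$ rotated, shifted or recolored by $z$.
\item \textbf{Vector outputs:} let $i$ range over pairs of a datapoint and an output coordinate.
\end{itemize}
Let $\nu$ be the law of $(i,\xi)$, with $i$ uniform and $\xi\sim\mu$ independent. Augmented (S)GD is
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\eta_tg_t,\qquad g_t=\frac1{B_t}\sum_{b=1}^{B_t}\nabla_\theta\,\tfrac12\, r_{i_{t,b}}(\theta_t,\sigma_t\xi_{t,b})^2 .
\end{equation}
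The batches are independent of each other and of $\theta_0$. Within a batch we require only that a uniformly chosen member have law $\nu$, which allows full batch GD and SGD with any batch size. A \emph{schedule} is a pair of deterministic positive sequences with $\sum_t\eta_t=\infty$ and $\sigma_t$ non-increasing to $0$. Its order is given by \eqref{eq:order}. The conditional mean of $g_t$ is the gradient of the proxy loss $\oL_\sigma(\theta)=\frac12\E_\nu[r_i(\theta,\sigma\xi)^2]$ at $\sigma=\sigma_t$.

\subsection{A necessary and sufficient condition for invariance}

Let $J_k(\theta)=(\partial_z^\alpha r_i(\theta,0))_{i\le N,\,|\alpha|\le k}$, a vector of length $N\binom{d+k}{k}$, and define
\[
\cM_k:=\{\theta:J_k(\theta)=0\},\qquad \cU_k:=\{\theta:DJ_k(\theta)\text{ is onto}\},\qquad \cM_{-1}=\cU_{-1}=\R^p .
\]
In the setting \eqref{eq:resid}, $\cM_k$ consists of the interpolants that are invariant to order $k$ at the data. The open set $\cU_k$ is where the tangent kernel is non-degenerate on these constraints, and $\cM_k\cap\cU_k$ is a smooth manifold.

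Let $H_j\subset L^2(\nu)$ consist of the functions that are, for each $i$, polynomials in $\xi$ of degree at most $j$ orthogonal to all polynomials of degree less than $j$. Write $\mathsf P_j$ for the orthogonal projection onto $H_j$. The \emph{penalty of order $j$} is
\[
R_j(\theta):=\tfrac12\Big\|\mathsf P_j\Big(\tfrac1{j!}D_z^jr_i(\theta,0)[\xi,\dots,\xi]\Big)\Big\|^2_{L^2(\nu)} .
\]
Thus $R_0$ is the training loss. For standard Gaussian noise, $R_j=\frac1{2N}\sum_i\sum_{|\alpha|=j}(\partial_z^\alpha r_i(\theta,0))^2/\alpha!$, and $R_1$ is Bishop's penalty. On $\cU_{j-1}$, let $F_j$ be the orthogonal projection of $\nabla R_j$ onto $\ker DJ_{j-1}$, with $F_0=\nabla R_0$. On $\cM_{j-1}$ this is the Riemannian gradient of $R_j$. Finally, let $\cE_k$ be the event that $\theta_t$ eventually stays in some compact subset of $\cU_k$.

\begin{theorem}\label{thm:main}
Consider a schedule of order $k\in\{0,1,\dots,\infty\}$ with $\eta_t\to0$.
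\begin{enumerate}
\item[(a)] If $k<\infty$, then almost surely on $\cE_k$ the iterates converge to a point $\theta_\infty\in\cM_k\cap\cU_k$.
\item[(b)] If $k<\infty$ and each $\theta_t$ has a density, then the law of $\theta_\infty$ on $\cE_k$ is absolutely continuous with respect to the volume measure of $\cM_k\cap\cU_k$.
\item[(c)] Let $0\le j\le k$ be finite. Almost surely on the event that $\theta_t$ converges to a point $\theta_\infty\in\cU_{j-1}$, we have $\theta_\infty\in\cM_{j-1}$ and $F_j(\theta_\infty)=0$.
\end{enumerate}
\end{theorem}

The density hypothesis only rules out a single step collapsing the parameter space. It holds when $\theta_0$ has a density and each $\eta_t$ avoids a countable set (Lemma \ref{lem:density}). We call such learning rates \emph{generic}. By (b), any further equation whose solutions have measure zero in $\cM_k\cap\cU_k$ fails almost surely. In particular, we obtain the following criterion.

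\begin{corr}\label{cor:iff}
Suppose that $\eta_t\to0$ and that each $\theta_t$ has a density. For every $j\geq1$, almost surely on the event that $\theta_t$ converges to a point $\theta_\infty\in\cU_j$,
\[
\theta_\infty\in\cM_j\quad\Longleftrightarrow\quad\sum_t\eta_t\sigma_t^{2j}=\infty .
\]
\end{corr}

To see where the thresholds come from, note that the part of $\oL_\sigma$ in $H_j$ is approximately $\sigma^{2j}R_j$. The penalty $R_j$ therefore acts for a total time $\sum_t\eta_t\sigma_t^{2j}$. The difficulty is that the lower penalties are much stronger, and their noisy gradients act for infinitely longer. Since the manifolds $\cM_0\supset\cM_1\supset\cdots$ are curved, these forces could produce a drift that overwhelms $R_j$. Lemma \ref{lem:corrector} supplies coordinates in which a stronger force affects a slower coordinate only by an amount comparable to the loss itself. A weighted sum of squares of these coordinates then decreases at a rate comparable to the loss, up to a summable error, and this closes the argument.

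\subsection{The limit point}

We now locate the limit within $\cM_k$. Put $\varphi_{-1}=\theta_0$. For $j=0,\dots,k$ in turn, solve
\begin{equation}\label{eq:cascade}
\Gamma_j'(s)=-F_j(\Gamma_j(s)),\qquad\Gamma_j(0)=\varphi_{j-1},\qquad\varphi_j:=\lim_{s\to\infty}\Gamma_j(s).
\end{equation}
Call $\theta_0$ \emph{admissible} if these curves stay in a compact subset of $\cU_k$. Each limit then exists and lies in $\cM_j$, by \eqref{eq:length} below. So this \emph{cascade} first fits the data, then removes first derivatives while preserving the fit, and so on. Write $\Phi(\theta_0):=\varphi_k$.

\begin{definition}\label{def:reg}
Let $k\geq-1$ and $\Lambda\geq1$. A Borel set $K\subset\R^p$ is \emph{$(k,\Lambda)$-regular} if, on its open $1/\Lambda$-neighborhood $K^+$,
\[
\|D_\theta^a\partial_z^\alpha r_i(\theta,z)\|_{\mathrm{op}}\le\Lambda(1+|z|)^\Lambda\ \text{ for }0\le a,|\alpha|\le k+5,\qquad |DJ_k(\theta)^\cT w|\ge|w|/\Lambda\ \text{ for all }w.
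\]
The second condition is void for $k=-1$.
\end{definition}

Every compact subset of $\cU_k$ has a neighborhood that is $(k,\Lambda)$-regular for some $\Lambda$. The \emph{size} of a schedule of order $k$ is $\sup_t\eta_t+\sigma_0+\sum_t\eta_t\sigma_t^{2k+2}$.

\begin{theorem}\label{thm:cascade}
Let $\theta_0$ be admissible, and choose $\Lambda$ so that the $1/\Lambda$-neighborhood of its cascade is $(k,\Lambda)$-regular. For every $\delta>0$ there is $\eps=\eps(\delta,k,\Lambda,N,\mu)>0$ such that every schedule of order $k$ and size at most $\eps$ satisfies
\[
\P\big(\theta_t\to\theta_\infty\in\cM_k\ \text{ and }\ |\theta_\infty-\Phi(\theta_0)|\le\delta\big)\ge1-\delta .
\]
\end{theorem}

Constant learning rates are allowed here, and $\eps$ does not depend on the number of parameters. The tail of any schedule of order $k$ with $\eta_t\to0$ has small size, so the theorem also describes the late phase of such schedules.

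\subsection{Rates for power law schedules}

If $\eta_t=\eta_0(1+t)^{-x}$ and $\sigma_t^2=\sigma_0^2(1+t)^{-y}$ with $0<x<1$ and $y>0$, the order is $k=\lfloor(1-x)/y\rfloor$.

\begin{theorem}\label{thm:rate}
For this schedule, suppose that $(1-x)/y$ is not an integer and that $\mu$ is invariant under $\xi\mapsto-\xi$. Put $\beta=x+(k+1)y-1\in(0,y)$. Then on $\cE_k$,
\[
\theta_t-\theta_\infty=\frac{\eta_0\sigma_0^{2k+2}}{\beta}\,t^{-\beta}F_{k+1}(\theta_\infty)+o_{\P}(t^{-\beta})+O_{\P}\big(t^{-(x+y)/2}\big).
\]
\end{theorem}

The leading term comes from the first penalty that the schedule fails to remove. Under the hypotheses of Corollary \ref{cor:iff} it is almost surely non-zero when $\theta_\infty\in\cU_{k+1}$. The rate $t^{-\beta}$ is then exact whenever $\beta<(x+y)/2$.

\section{Special Case: Kernel Models}\label{sec:kernel}

Take $f(x;\theta)=\langle\theta,\psi(x)\rangle$ in \eqref{eq:resid}, for a feature map $\psi$ with values in $\R^p$.

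\begin{theorem}\label{thm:kernel}
Suppose the vectors $\partial^\alpha(\psi\circ T_i)(0)$, for $i\le N$ and $|\alpha|\le k$, are linearly independent. For every initialization and every schedule of order $k$ with $\eta_t\to0$, we have $\P(\cE_k)=1$. Every $\theta_0$ is admissible, and $\Phi(\theta_0)$ is its orthogonal projection onto the affine space $\cM_k$.
\end{theorem}

From $\theta_0=0$, a weak schedule of order $k$ therefore approximately computes the minimum norm \emph{Hermite} interpolant that has values $y_i$ and vanishing derivatives of orders $1,\dots,k$ along the augmentation.

This also explains why only one threshold is visible in linear regression. For $\psi(x)=x$ with linearly independent inputs and additive standard Gaussian noise, $\cU_0=\R^p$ but $\cU_1$ is empty, and $R_1=\frac12|\theta|^2$. Theorem \ref{thm:main}(c) with $j=1$ says that the only possible limit for a schedule of order at least one is the minimum norm interpolant, in agreement with \cite{HS}. All higher penalties are identically zero.

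\section{Special Case: Wide Neural Networks}\label{sec:wide}

Consider a network with $L\geq1$ hidden layers of width $m$,
\[
h^1=W^1x+b^1,\qquad h^{l+1}=m^{-1/2}W^{l+1}\phi(h^l)+b^{l+1},\qquad f(x;\theta)=h^{L+1}\in\R .
\]
All weights and biases are trained, starting from independent standard Gaussians. We assume that $\phi$ is smooth, is not a polynomial, and has bounded derivatives of every positive order. Examples are tanh, softplus and GELU. In \eqref{eq:resid} we assume that the $x_i$ are distinct, that the $T_i$ are smooth with polynomially bounded derivatives, and that each $DT_i(0)$ is injective. The data, augmentation, batch laws and schedule are fixed as $m$ grows.

\begin{theorem}\label{thm:wide}
Fix any schedule of finite order $k$ with $\eta_t\to0$. With probability tending to $1$ as $m\to\infty$, the iterates \eqref{eq:sgd} converge to a point $\theta_\infty\in\cM_k\cap\cU_{k+1}$. If the learning rates are generic, then $\theta_\infty\notin\cM_{k+1}$ almost surely on this event.

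Moreover, let $\theta^\circ=\theta_0-DJ_k(\theta_0)^+J_k(\theta_0)$. For every $\delta>0$ there is $\eps>0$ such that, if the schedule has size at most $\eps$, then
\[
\liminf_{m\to\infty}\P\big(\theta_t\to\theta_\infty\text{ and }|\theta_\infty-\theta^\circ|\le\delta\big)\ge1-\delta .
\]
\end{theorem}

The first part needs no smallness of $\eta_0$ or $\sigma_0$. Its conclusion is exact at finite width: the order of invariance of the trained network equals the order of the schedule. The second part says that a weak schedule corrects the initial network by the minimum norm Hermite interpolant for the empirical tangent kernel.

\section{Discussion and Limitations}

A vanishing augmentation leaves an exact trace in a nonlinear model, and that trace changes in integer steps with the schedule. The choice of noise law, the batch size, and constant factors in $\eta_t$ and $\sigma_t$ can move the limit within $\cM_k$, but they do not change $k$.

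For general models our results are conditional on $\cE_k$ or on admissibility. These conditions allow feature learning, but we have verified them from random initialization only in the kernel regime. They require $p\ge N\binom{d+k}{k}$, which is mild for rotations and demanding for noise in many dimensions. For smaller models, and for schedules of infinite order, Theorem \ref{thm:main}(c) constrains the limit but does not prove that it exists. We do not treat ReLU activations, discrete augmentations, or cross-entropy with hard labels. Finally, the invariance obtained is local to the training points, and we make no claim that a higher order improves generalization.

\appendix

\section{Analytic lemmas}\label{app:analytic}

\subsection{Notation}

Fix $j\ge0$ and a $(j-1,\Lambda)$-regular set $K$. Positive constants $c,C,\eps_*$ and those implicit in $O(\cdot)$ depend only on $j,\Lambda,N,\mu$ unless stated otherwise. Derivatives are measured in operator norm, so the product and chain rules introduce no dependence on $p$. We write $D$ and $\nabla$ for derivatives in $\theta$, $\|\cdot\|_q$ for the $L^q$ norm over the current sample or batch, and $\E_t$ for expectation given $\theta_0$ and the batches before time $t$. Set
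\[
\vs:=\sigma^2\ \text{ if $\mu$ is symmetric},\qquad \vs:=\sigma\ \text{ otherwise}.
\]
The symbol $[w]$ stands for any expression $B(\theta,\sigma)w$, where $B$ takes values in linear maps, is smooth in $\theta$, and is bounded by $C$ on $K^+$.

We use the Robbins--Siegmund theorem \cite{RS}: if non-negative adapted sequences satisfy $\E_tX_{t+1}\le(1+a_t)X_t-Y_t+b_t$ with $\sum_t(a_t+b_t)<\infty$, then almost surely $X_t$ converges and $\sum_tY_t<\infty$. We also use the maximal inequality $\P(\sup_tX_t\ge\lambda)\le\E[X_0+\sum_tb_t]/\lambda$, which holds by optional stopping when $a_t=0$.

\subsection{Orthogonal expansion of the proxy loss}

View $r=r_i(\theta,\sigma\xi)$ as an element of $L^2(\nu)$. Put $q_0=r$ and, for $l\geq1$,
\[
q_l=\int_0^1\frac{(1-s)^{l-1}}{(l-1)!}D_z^lr_i(\theta,s\sigma\xi)[\xi,\dots,\xi]\,ds .
\]
Define $u_l(\theta,\sigma)=\mathsf P_lq_l\in H_l$ and $\rho_l=(\Id-\sum_{n<l}\mathsf P_n)q_l$. By Taylor's formula, $r-\sigma^lq_l$ is a polynomial in $\xi$ of degree less than $l$. Hence for every $n$ we have the orthogonal decomposition
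\begin{equation}\label{eq:expand}
r=\sum_{l<n}\sigma^lu_l+\sigma^n\rho_n .
\end{equation}
Write $u_{<l}=(u_0,\dots,u_{l-1})$ and $A_l=Du_l$, and similarly $u_{\le l}$, $A_{<l}$ and $A_{\le l}$. Let $Q_l$ be the orthogonal projection onto $\ker A_{<l}$, with $Q_0=\Id$. By (A2), $u_{\le l}(\theta,0)$ is the image of $J_l(\theta)$ under a fixed linear isomorphism. At $\sigma=0$ we have $R_l=\frac12|u_l|^2$ and $F_l=Q_lA_l^\cT u_l$. Finally, set
\[
u:=u_{<j},\qquad e^2:=\sum_{l<j}\sigma^{2l}|u_l|^2,\qquad a:=e+\sigma^j .
\]
For $\sigma\le1$ and $l<j$ we will repeatedly use
\begin{equation}\label{eq:weights}
\sigma^l|u_{\le l}|\le e,\qquad \sigma^l|u_{<l}|\le\sigma e,\qquad\sigma^{2j}|u|\le\sigma^{j+1}e .
\end{equation}

\begin{lemma}\label{lem:expand}
There is $\eps_*\in(0,1]$ such that the following hold for $\theta\in K^+$ and $0\le\sigma\le\eps_*$. The maps $u_0,\dots,u_j$ have bounded derivatives up to order $j+4$ in $\theta$ and order $2$ in $\vs$. For $l<j$,
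\begin{equation}\label{eq:schur}
|A_{\le l}^\cT w|\ge c|w|,\qquad |Q_lA_l^\cT w|\ge c|w| .
\end{equation}
Moreover, $\|r\|_4+\|g\|_2\le Ca$ for the stochastic gradient $g$, and
\begin{equation}\label{eq:grad}
\nabla\oL_\sigma=\sum_{l<j}\sigma^{2l}A_l^\cT u_l+\sigma^{2j}\big(\nabla R_j+O(\vs)\big).
\end{equation}
\end{lemma}

\begin{proof}
Each $\mathsf P_l$ has a polynomial kernel, so it is bounded on $L^q(\nu)$ for $2\le q<\infty$. Differentiating under the integral bounds the derivatives of $u_0,\dots,u_j$ up to order $4$ in $\sigma$. It also bounds $\rho_j,\rho_{j+1}$ and their gradients in $L^4$. If $\mu$ is symmetric, the elements of $H_l$ have parity $(-1)^l$, so $u_l$ is even in $\sigma$. For an even function $h$ we have $dh/d(\sigma^2)=\frac12\int_0^1h''(s\sigma)\,ds$, which is again even. Applying this twice gives the bounds in $\vs$.

The first inequality in \eqref{eq:schur} holds at $\sigma=0$ by regularity, and hence for small $\sigma$. The second follows from $|Q_lA_l^\cT w|=\min_{w'}|A_l^\cT w+A_{<l}^\cT w'|$. Equivalence of norms on $H_l$ and \eqref{eq:expand} give $\|r\|_4\le Ca$. Jensen's and H\"older's inequalities give $\|g\|_2\le\|r\|_4\|\nabla r\|_4$. Finally, \eqref{eq:grad} follows by differentiating $2\oL_\sigma=\sum_{l\le j}\sigma^{2l}|u_l|^2+\sigma^{2j+2}\|\rho_{j+1}\|_2^2$.
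\end{proof}

\subsection{Correctors for nested manifolds}

For a vector-valued function $h(\theta,\sigma)$ define
\[
\mathcal N_nh:=h-Dh\,A_{\le n}^+u_{\le n},\qquad\mathcal S_lh:=\mathcal N_0\mathcal N_1\cdots\mathcal N_{l-1}h,\qquad \mathcal S_0h:=h,
\]
where $A^+=A^\cT(AA^\cT)^{-1}$. Thus $\mathcal N_nh$ is the first order prediction of $h$ after a Gauss--Newton step toward $\{u_{\le n}=0\}$. Our coordinates are
\[
v_l:=\mathcal S_lu_l\quad(l<j),\qquad\Pi:=\mathcal S_j\theta,
\]
where $\theta$ denotes the identity map. They involve at most $j$ derivatives of $u$. By Lemma \ref{lem:expand}, the functions $v_l$ and $\Pi-\theta$ and their first two derivatives in $(\theta,\vs)$ are bounded on $K^+$.

\begin{lemma}\label{lem:corrector}
Let $h=u_l$ with $l<j$, or $h=\theta$ with $l=j$. Then on $K^+$,
\[
\mathcal S_lh=h+[u_{<l}],\qquad D(\mathcal S_lh)=Dh\,Q_l+[u_{<l}],\qquad D(\mathcal S_lh)A_n^\cT=[u_{\le n}]\quad\text{for all }n<l .
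\]
\end{lemma}

\begin{proof}
The first identity is immediate. Since $\Id-A_{\le n}^+A_{\le n}=Q_{n+1}$, the product rule gives $D(\mathcal N_n\tilde h)=D\tilde h\,Q_{n+1}+[u_{\le n}]$ for each intermediate function $\tilde h$. The ranges of the $Q_n$ are nested, so iterating gives
\[
D(\mathcal N_0\cdots\mathcal N_n\tilde h)=D\tilde h\,Q_{n+1}Q_n\cdots Q_1+[u_{\le n}]=D\tilde h\,Q_{n+1}+[u_{\le n}] .
\]
Taking $n=l-1$ and $\tilde h=h$ gives the second identity. For the third, take $\tilde h=\mathcal N_{n+1}\cdots\mathcal N_{l-1}h$ and use $Q_{n+1}A_n^\cT=0$.
\end{proof}

It matters that the third identity involves only $u_{\le n}$ and not all of $u_{<l}$. By \eqref{eq:weights}, the force $\sigma^{2n}A_n^\cT u_n$ then moves $\mathcal S_lh$ at a speed $O(e^2)$.

\subsection{Densities at finite times}

\begin{lemma}\label{lem:density}
Fix $(\sigma_t)$ and the batch laws. There are countable sets $\mathcal C_t$ such that, if $\theta_0$ has a density and $\eta_t\notin\mathcal C_t$ for all $t$, then every $\theta_t$ has a density.
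\end{lemma}

\begin{proof}
View $g_t$ as a function of $\theta$, and let $\theta$ be a standard Gaussian independent of the batch. The probabilities $\P(\det(\Id-\eta Dg_t(\theta))=0)$ sum over $\eta>0$ to at most $p$, so they vanish outside a countable set $\mathcal C_t$. For $\eta\notin\mathcal C_t$ and almost every batch, $\theta\mapsto\theta-\eta g_t(\theta)$ is a local diffeomorphism outside a closed null set. Preimages of null sets under this map are null.
\end{proof}

\section{Analysis of augmented optimization}\label{app:conv}

\subsection{Recursion relations}

Keep $j$ and $K$ as in Appendix \ref{app:analytic}. A subscript $t$ denotes evaluation at $(\theta_t,\sigma_t)$. Put
\[
\Delta_t:=\vs_t-\vs_{t+1},\qquad b_t:=\eta_t(\eta_t+\vs_t)\sigma_t^{2j}+\Delta_t .
\]
Let $V:=\frac12\sum_{l<j}c_l|v_l|^2$, with weights $c_l>0$ chosen below. Since $v_l=u_l+[u_{<l}]$, on $K^+$ we have
\begin{equation}\label{eq:compare}
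c|u|^2\le V\le C|u|^2,\qquad|\Pi-\theta|\le C|u| .
\end{equation}
Outside $K^+$ set $V=0$ and $\Pi=\theta$.

\begin{prop}\label{prop:step}
The weights and $\eps_*$ can be chosen so that, whenever $\theta_t\in K$ and $\eta_t,\sigma_t\le\eps_*$,
\begin{align}
\E_tV_{t+1}&\le V_t-\eta_te_t^2+C\eta_t(\eta_t+\vs_t)\sigma_t^{2j}+C\Delta_t\big(\sqrt{V_t}+\Delta_t\big)\le V_t-\eta_te_t^2+Cb_t,\label{eq:V}\\
\Pi_{t+1}&=\Pi_t-\eta_t\sigma_t^{2j}F_j(\theta_t)+\zeta_t+w_t,\label{eq:Pi}
\end{align}
where $\E_t\zeta_t=0$, $\E_t|\zeta_t|^2\le C\eta_t^2\sigma_t^{4j}$ and $\E_t|w_t|\le C(\eta_te_t^2+b_t)$.
\end{prop}

\begin{proof}
We drop the index $t$. By \eqref{eq:grad},
\[
\langle v_l,Dv_l\nabla\oL_\sigma\rangle=\sum_{n<j}\sigma^{2n}\langle v_l,Dv_lA_n^\cT u_n\rangle+O(\sigma^{2j}|u|).
\]
We estimate the terms using Lemma \ref{lem:corrector}, \eqref{eq:weights} and \eqref{eq:schur}.
\begin{itemize}
\item For $n<l$ the term is $O(\sigma^{2n}|u_{\le n}|^2)=O(\sum_{n'<l}\sigma^{2n'}|u_{n'}|^2)$.
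\item For $n=l$ it is $\sigma^{2l}(|Q_lA_l^\cT u_l|^2+O(|u_{<l}||u_l|))\ge c\sigma^{2l}|u_l|^2-C\sigma e^2$.
\item For $n>l$ it is $O(\sigma^{2n}|u_{\le l}||u_n|)=O(\sigma e^2)$.
\end{itemize}
Therefore
\[
\langle v_l,Dv_l\nabla\oL_\sigma\rangle\ge c\sigma^{2l}|u_l|^2-C\sum_{n<l}\sigma^{2n}|u_n|^2-C\sigma e^2-C\sigma^{j+1}e .
\]
With these values of $c$ and $C$, choose $c_{j-1},\dots,c_0$ in that order so that $cc_l-C\sum_{n>l}c_n=4$. Summing and applying Young's inequality to the last term, we get for small $\sigma$
\begin{equation}\label{eq:descent}
DV\,\nabla\oL_\sigma\ge2e^2-C\sigma^{2j+2}.
\end{equation}

For $h\in\{V,\Pi\}$, written as a function of $(\theta,\vs)$, and for $\theta\in K$ and every $w\in\R^p$,
\begin{equation}\label{eq:taylor}
h(\theta+w,\vs-\Delta)=h+Dh\,w-\Delta\,\partial_\vs h+O(|w|^2+\Delta^2).
\end{equation}
For $|w|<1/\Lambda$ this is Taylor's formula. For larger $w$ it holds because $V$ and $\Pi-\theta$ are bounded. Take $w=-\eta g$, for which $\E_t|w|^2\le C\eta^2(e^2+\sigma^{2j})$. Since $|\partial_\vs V|\le C\sqrt V\le C$, \eqref{eq:descent} gives \eqref{eq:V} for small $\eta$.

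For $\Pi$, Lemma \ref{lem:corrector} and \eqref{eq:grad} give
\[
D\Pi\,\nabla\oL_\sigma=\sum_{n<j}\sigma^{2n}[u_{\le n}]u_n+\sigma^{2j}\big(F_j+O(\vs+|u|)\big)=\sigma^{2j}F_j+O(e^2+\vs\sigma^{2j}).
\]
Let $\kappa_n(i,\xi)\in H_n$ represent evaluation at $(i,\xi)$; its norm grows polynomially in $\xi$. By \eqref{eq:expand}, $\nabla r=\sum_{n<j}\sigma^nA_n^\cT\kappa_n+\sigma^j\nabla\rho_j$. Lemma \ref{lem:corrector} gives $\|D\Pi\,\nabla r\|_4\le Ca$, and hence $\|D\Pi\,g\|_2\le Ca^2$. Now set
\[
\zeta=-\eta\,D\Pi\,(g-\nabla\oL_\sigma)\,\mathbf 1\{e\le\sigma^j\},
\]
and let $w_t$ collect all remaining terms from \eqref{eq:taylor}. When $e>\sigma^j$ the centered term belongs to $w_t$ and has mean absolute value at most $C\eta e^2$. The stated bounds follow.
\end{proof}

\begin{lemma}\label{lem:track}
Suppose $\eta_t,\sigma_t\le\eps_*$ for $t\ge T$, and condition on $\theta_T\in K$. Let $\tau$ be the first time $t\geq T$ with $\theta_t\notin K$. For deterministic $T'\in(T,\infty]$ put $\bar b=V_T+\sum_{T\le t<T'}b_t$. Then
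\begin{equation}\label{eq:budget}
\E\sum_{T\le t<\tau\wedge T'}\big(\eta_te_t^2+|w_t|+|\zeta_t|^2+|\theta_{t+1}-\theta_t|^2\big)\le C\bar b,
\end{equation}
and for $0<\lambda\le1$,
\begin{equation}\label{eq:track}
\P\Big(\sup_{T\le t\le\tau\wedge T'}\Big|\theta_t-\theta_T+\sum_{s=T}^{t-1}\eta_s\sigma_s^{2j}F_j(\theta_s)\Big|>\lambda\Big)\le\frac{C\bar b}{\lambda^2}.
\end{equation}
\end{lemma}

\begin{proof}
Summing \eqref{eq:V} bounds the first term in \eqref{eq:budget}. Each other term has conditional mean at most $C(\eta_te_t^2+b_t)$. Now apply the Markov, Doob and maximal inequalities. Outside an event of probability $C\bar b/\lambda^2$, up to time $\tau\wedge T'$ all steps are shorter than $1/\Lambda$, and $\sqrt{V_t}$, $\sum|w_s|$ and $|\sum\zeta_s|$ are at most $c\lambda$. The iterates then lie in $K^+$, including at time $\tau$, and \eqref{eq:track} follows from \eqref{eq:compare} and \eqref{eq:Pi}.
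\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a), (c) and Corollary \ref{cor:iff}}\label{app:ac-parts}

Exhaust $\cU_{j-1}$ by countably many compact sets, each contained in the interior of the next. It suffices to fix one such set $K$ and a large $T$, and to argue on the event $\{\tau=\infty\}$ of Lemma \ref{lem:track}.

For (a), take $j=k+1$. Then $\sum_tb_t<\infty$. By \eqref{eq:V}, stopped at $\tau$, the sequence $V_t$ converges and $\sum_t\eta_te_t^2<\infty$. Since $e_t^2\ge c\sigma_t^{2k}V_t$ and $\sum_t\eta_t\sigma_t^{2k}=\infty$, the limit of $V_t$ is zero. By \eqref{eq:budget} the series $\sum\zeta_t$ and $\sum w_t$ converge almost surely, and $\sum\eta_t\sigma_t^{2k+2}F_{k+1}(\theta_t)$ converges absolutely. Hence $\Pi_t$ converges. By \eqref{eq:compare}, so does $\theta_t$, and $u_{\le k}(\theta_\infty,0)=0$. This argument used only $\eta_t,\sigma_t\le\eps_*$ in place of $\eta_t\to0$.

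For (c), let $s_n=\sum_{T\le t<n}\eta_t\sigma_t^{2j}$, which tends to infinity. Then $\sum_{T\le t<n}b_t=o(s_n)$. Sum \eqref{eq:Pi}, divide by $s_n$, and apply \eqref{eq:budget} with $T'=n$. Since $\Pi_n$ is bounded on $\{\tau=\infty\}$, on that event
\[
\frac1{s_n}\sum_{T\le t<n}\eta_t\sigma_t^{2j}F_j(\theta_t)\to0\quad\text{in probability}.
\]
If $\theta_t\to\theta_\infty$, these averages also tend to $F_j(\theta_\infty)$, which must therefore vanish. The same argument applies with any $l<j$ in place of $j$. By \eqref{eq:schur}, $F_l(\theta_\infty)=0$ forces $u_l(\theta_\infty,0)=0$, so $\theta_\infty\in\cM_{j-1}$.

Part (b) is proved in Appendix \ref{app:density}. For the corollary, suppose first that the series diverges. Then (c) gives $\theta_\infty\in\cM_{j-1}$ and $F_j(\theta_\infty)=0$. On $\cU_j$ the map $Q_jA_j^\cT$ is injective, so $\theta_\infty\in\cM_j$. If the series converges, the order is some $k<j$. The manifold $\cM_j\cap\cU_j$ has positive codimension in $\cM_k\cap\cU_k$, so by (b) it is almost surely avoided. \hfill$\square$

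\subsection{Proof of Theorem \ref{thm:cascade}}

Let $K$ be the $1/\Lambda$-neighborhood of the cascade. It is $(j-1,\Lambda)$-regular for each $j\le k+1$. Along $\Gamma_j$, with $\sigma=0$, the function $u_{<j}$ is constant. As long as $u_j\neq0$, \eqref{eq:schur} gives
\[
\frac d{ds}|u_j|=-\frac{|F_j|^2}{|u_j|}\le-c|F_j|\le-c^2|u_j| .
\]
Consequently $\varphi_j$ exists and lies in $\cM_j$, and
\begin{equation}\label{eq:length}
\operatorname{length}\big(\Gamma_j|_{[s,\infty)}\big)\le c^{-1}e^{-c^2s}\,|u_j(\varphi_{j-1},0)| .
\end{equation}
Here $c$ depends on the model only through a lower bound on the singular values of $DJ_k$.

\emph{Claim.} For $j\le k$ and $\delta>0$ there is $\delta'>0$ with the following property. If the schedule has size at most $\delta'$, then for each $T$ there is a deterministic $T'>T$ such that, conditionally on any $\theta_T$ with $|\theta_T-\varphi_{j-1}|\le\delta'$, we have $|\theta_{T'}-\varphi_j|\le\delta$ with probability at least $1-\delta$.

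To prove this, choose $S\geq1$ so that \eqref{eq:length} is at most $\delta/2$ at $s=S$. Put $s_t=\sum_{T\le n<t}\eta_n\sigma_n^{2j}$, and let $T'$ be the first time with $s_{T'}\ge S$. It is finite because $j\le k$. Since $\varphi_{j-1}\in\cM_{j-1}$, we have $\bar b\le CS\delta'$. Apply \eqref{eq:track} with $\lambda=(\delta')^{1/3}$. Outside an event of probability $CS\lambda$, the distances $d_t=|\theta_t-\Gamma_j(s_t)|$ satisfy
\[
d_t\le CS\lambda+C\sum_{T\le n<t}\eta_n\sigma_n^{2j}d_n
\]
for $t\le T'$, as long as all earlier distances are below $1/\Lambda$. Here we used that $F_j$ and $DF_j$ are bounded on $K$. Gronwall's inequality gives $d_t\le CSe^{CS}\lambda$. For small $\delta'$ this is less than $\min(\delta/2,1/\Lambda)$, so by induction it holds up to $T'$. This proves the claim.

For the last stage, suppose that $|\theta_T-\varphi_k|\le\delta'$ and that the size is at most $\delta'$. Apply Lemma \ref{lem:track} with $j=k+1$ and $T'=\infty$. Both $\bar b$ and the drift in \eqref{eq:track} are at most $C\delta'$. For small $\delta'$, with probability at least $1-\delta$ the iterates stay within $\min(\delta,1/(2\Lambda))$ of $\varphi_k$ forever. By the proof of Theorem \ref{thm:main}(a) they then converge to a point of $\cM_k$.

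Finally, choose the tolerances of the $k+2$ stages in reverse order, each at most $\delta/(k+2)$ and at most the $\delta'$ required by the following stage. A union bound completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:rate}}

Localize as in \S\ref{app:ac-parts}, with $j=k+1$ and $\vs=\sigma^2$. Constants may now depend on the schedule. Put $\alpha_t=\eta_t\sigma_t^{2k}$ and $\omega_t=t^{-x-y}+t^{-2y}$. Since $x+ky<1$, we have $t\alpha_t\to\infty$ and $\Delta_t/\alpha_t=o(t^{-y})$. In \eqref{eq:V} use $\eta_te_t^2\ge c\alpha_tV_t$ and $C\Delta_t\sqrt{V_t}\le\frac c2\alpha_tV_t+C'\Delta_t^2/\alpha_t$. Then $\bar V_t=\E[V_t\mathbf 1\{\tau>t\}]$ satisfies
\[
\bar V_{t+1}\le(1-\tfrac c2\alpha_t)\bar V_t+C\alpha_t\omega_t .
\]
As $\omega_t/\omega_{t+1}=1+o(\alpha_t)$, induction gives $\bar V_t=O(\omega_t)$. Thus $\theta_t-\Pi_t=O_\P(\sqrt{\omega_t})$ on $\{\tau=\infty\}$. On that event,
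\[
\Pi_t-\theta_\infty=\sum_{s\ge t}\eta_s\sigma_s^{2k+2}F_{k+1}(\theta_s)-\sum_{s\ge t}\zeta_s-\sum_{s\ge t}w_s .
\]
The first sum is the stated main term plus $o(t^{-\beta})$. The second, stopped at $\tau$, has variance $O(t^{-2\beta-1})$. By \eqref{eq:budget} the third, stopped at $\tau$, has mean absolute value at most $C(\bar V_t+\sum_{s\ge t}b_s)$, which is $o(t^{-\beta})$ since $\beta<y$. For the same reason $\sqrt{\omega_t}\le t^{-(x+y)/2}+o(t^{-\beta})$. \hfill$\square$

\section{Analysis of the law of the limit}\label{app:density}

We prove Theorem \ref{thm:main}(b). The plan is to show that perturbations of $\theta_T$ along $\cM_k$ survive for all time, so that $\theta_T\mapsto\theta_\infty$ has a weak derivative of full rank with high probability.

Take $j=k+1$ and $q=\dim(\cM_k\cap\cU_k)$. It suffices to show that $\P(\theta_t\to\theta_\infty\in\mathcal Z)=0$ for a Borel set $\mathcal Z$ of zero $q$-dimensional volume inside a compact set $K_0\subset\cM_k\cap\cU_k$. Let $K\subset\cU_k$ be the closed $2\varrho_0$-neighborhood of $K_0$, with $\varrho_0$ fixed below. Let $O$ be the open $\varrho$-neighborhood of $K_0$, with $\varrho<\varrho_0$. Constants may now depend on the model and on $K$. We write $o(1)$ for a quantity that tends to zero as $\varrho\to0$ and $T\to\infty$, uniformly over starting points in $O$.

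For $\theta\in O$ and $t\geq T$, let $\theta_t=X_t(\theta)$ be the trajectory with $\theta_T=\theta$, using the same batches for every $\theta$. Define
\[
Y_t=\varrho_0^{-1}\max_{T\le s\le t}|\theta_s-\theta|+\sum_{T\le s<t}\eta_se_s^2,\qquad\tau'=\inf\{t:Y_t>1\},\qquad\gamma_t=\eta_ta_t^2+\Delta_t .
\]
Before time $\tau'$ the trajectory lies in $K$. Lemma \ref{lem:track} applies with $T'=\infty$ and $\bar b=o(1)$, and gives
\begin{equation}\label{eq:Ysmall}
\P(Y_\infty\le\tfrac12)=1-o(1),\qquad\E\sum_{T\le t<\tau'}\gamma_t=o(1).
\end{equation}

\subsection{The linearized recursion}

Multiply $v_l$ and $\Pi-\theta$ by a smooth cutoff that equals $1$ near $K$ and is supported in $K^+$. They are then globally smooth in $\theta$, with bounded derivatives. For a unit vector $w$ put $\dth_t=DX_t(\theta)w$. For a function $h$ write $\dot h=Dh\,\dth$. Set
\[
\te^2=\sum_{l\le k}\sigma^{2l}|\dot u_l|^2,\qquad W_t=\sum_{l\le k}|\dot v_{l,t}|^2+|\dot\Pi_t-\dot\Pi_T|^2 .
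\]
Differentiating $v_l=u_l+[u_{<l}]$ and $\Pi=\theta+[u]$ gives, on $K$,
\begin{equation}\label{eq:dots}
\dot v_l=\dot u_l+O(|\dot u_{<l}|+|u_{<l}||\dth|),\qquad\dot\Pi=\dth+O(|\dot u|+|u||\dth|).
\end{equation}
Hence $|\dth-\dot\Pi|\le C\sqrt W+C_0|u||\dth|$, where $C_0$ does not increase when $\varrho_0$ is decreased. Fix $\varrho_0$ small and take $T$ large, so that $C_0|u|\le1/(10\sqrt p)$ on $K$. Using this bound at times $t$ and $T$, together with $|\dth_t|\le1+|\dth_t-w|$, we get
\begin{equation}\label{eq:tangent}
|\dth_t-w|\le C\big(\sqrt{W_t}+\sqrt{W_T}\big)+\frac1{4\sqrt p}\qquad(t<\tau').
\end{equation}
Always $W_T\le C$, so $|\dth_t|^2\le C(1+W_t)$. If $w\in\ker A_{\le k}(\theta,\sigma_T)$, then $W_T=o(1)$ by \eqref{eq:dots}.

\begin{lemma}\label{lem:tangent}
For large $T$, the variable $H_w=\sup_{T\le t<\tau'}\big(W_t+\sum_{T\le s<t}\eta_s\te_s^2\big)$ satisfies $\P(H_w>\lambda)\le C(W_T+o(1))/\lambda$ for all $\lambda>0$.
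\end{lemma}

\begin{proof}
Let $t<\tau'$ and drop the index $t$. By \eqref{eq:expand}, $\|\dot r\|_4\le C(\te+a|\dth|)$. Differentiating $r\nabla r$ then gives $\|\dot g\|_2\le C(\te+a|\dth|)$. For $h\in\{v_l,\Pi\}$ we have $\dot h_{t+1}=Dh(\theta-\eta g,\sigma_{t+1})(\dth-\eta\dot g)$. Taylor's formula gives
\begin{align}
\E_t[\dot h_{t+1}-\dot h]&=-\eta\,D(Dh\,\nabla\oL_\sigma)\dth+O\big(\eta^2(a\te+a^2|\dth|)+\Delta|\dth|\big),\label{eq:lin1}\\
\E_t|\dot h_{t+1}-\dot h|^2&\le C\eta^2(\te^2+a^2|\dth|^2)+C\Delta^2|\dth|^2.\label{eq:lin2}
\end{align}
By Lemma \ref{lem:corrector} and \eqref{eq:expand}, with $G$ and $G_l$ smooth,
\begin{align*}
D\Pi\,\nabla\oL_\sigma&=\sum_{n\le k}\sigma^{2n}[u_{\le n}]u_n+\sigma^{2k+2}G,\\
Dv_l\nabla\oL_\sigma&=\sum_{n\le l}\sigma^{2n}[u_{\le n}]u_n+\sigma^{2k+2}G_l+\sigma^{2l}A_lQ_lA_l^\cT u_l+\sum_{l<n\le k}\sigma^{2n}[u_n].
\end{align*}
All coefficients have bounded derivatives on the compact set $K$. Differentiate, and use \eqref{eq:weights} and its analog for $\dot u$ and $\te$. This gives
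\begin{align*}
D(D\Pi\,\nabla\oL_\sigma)\dth&=O(a\te+a^2|\dth|),\\
D(Dv_l\nabla\oL_\sigma)\dth&=O(a\te+a^2|\dth|)+\sigma^l\big(A_lQ_lA_l^\cT\sigma^l\dot u_l+O(\sigma\te+a|\dth|)\big).
\end{align*}
Also $|\dot v_l|\le C|\dth|$, and $\sigma^l\dot v_l=\sigma^l\dot u_l+O(\sigma\te+a|\dth|)$ by \eqref{eq:dots}. With \eqref{eq:schur} we obtain
\[
\sum_l\big\langle\dot v_l,D(Dv_l\nabla\oL_\sigma)\dth\big\rangle\ge c\te^2-C\big(\sigma\te^2+a|\dth|\te+a^2|\dth|^2\big).
\]
Expand the squares in $W_{t+1}$ using \eqref{eq:lin1} and \eqref{eq:lin2}. Since $|\dth|+|\dot\Pi_t-\dot\Pi_T|\le C\sqrt{1+W}$, we find
\[
\E_tW_{t+1}\le W-\big(2c-C(\sigma+\eta)\big)\eta\te^2+C\eta a\te\sqrt{1+W}+C\gamma(1+W).
\]
For large $T$, Young's inequality turns this into
\[
\E_tW_{t+1}\le W_t-c\eta_t\te_t^2+C\gamma_t(1+W_t).
\]
Let $\Xi_t=\prod_{T\le s<t}(1+C\gamma_s)^{-1}$. This is predictable, and it is bounded below for $t\le\tau'$ by the definition of $\tau'$. The non-negative process $\Xi_t(W_t+c\sum_{T\le s<t}\eta_s\te_s^2)$, stopped at $\tau'$, increases in conditional mean by at most $C\gamma_t\mathbf 1\{t<\tau'\}$. The maximal inequality and \eqref{eq:Ysmall} finish the proof.
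\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(b)}

Let $\mathcal G\subset O$ be the random set of $\theta$ for which $Y_\infty\le\frac12$, the limit $X_\infty(\theta)=\lim_tX_t(\theta)$ exists, and
\begin{equation}\label{eq:good}
\big\|(DX_t(\theta)-\Id)\,Q_{k+1}(\theta,\sigma_T)\big\|_{\mathrm{op}}\le\tfrac12\qquad\text{for all }t\geq T .
\end{equation}
Apply \eqref{eq:tangent} and Lemma \ref{lem:tangent} to an orthonormal basis of $\ker A_{\le k}(\theta,\sigma_T)$. Together with \eqref{eq:Ysmall} and part (a), this gives $\P(\theta\in\mathcal G)=1-o(1)$ for each $\theta\in O$.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,\frac34]$ and to $0$ on $[1,\infty)$. The maps $Z_t=\chi(Y_t)X_t$ are locally Lipschitz and uniformly bounded on $O$. By part (a) and Fubini's theorem, almost surely they converge almost everywhere to a map $Z_\infty$, which equals $X_\infty$ on $\mathcal G$.

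Put $H_*=1+\sum_w\sqrt{H_w}$, the sum being over the standard basis. Where $Y_t\le1$, \eqref{eq:tangent} gives $\max_{s\le t}\|DX_s\|\le CH_*$. There the derivative of $\sum_{s<t}\eta_se_s^2$ in direction $w$ is at most $2\sum_{s<t}\eta_se_s\te_s\le2\sqrt{H_w}$, by Cauchy--Schwarz. Where $Y_t>1$, the map $Z_t$ vanishes. So $\|DZ_t\|\le CH_*$ almost everywhere, for all $t$.

Lemma \ref{lem:tangent} gives $\E H_*\le C$, so $H_*\in L^1(O)$ almost surely. By the Dunford--Pettis theorem, $Z_\infty\in W^{1,1}(O)$ and $DZ_t\to DZ_\infty$ weakly in $L^1$. On $\mathcal G$ we have $DZ_t=DX_t$, and the constraint \eqref{eq:good} is closed and convex. It therefore holds for $DZ_\infty$ almost everywhere on $\mathcal G$. In particular, $DZ_\infty$ has rank at least $q$ there.

A $W^{1,1}$ map agrees, together with its derivative, with a $C^1$ map outside a set of arbitrarily small measure \cite[\S6.6]{EG}. Near a point where a $C^1$ map has rank at least $q$, some $q$ of its coordinates form a submersion. The projection of $\mathcal Z$ to those coordinates is Lebesgue null, and so is its preimage under the submersion. It follows that $\{\theta\in\mathcal G:X_\infty(\theta)\in\mathcal Z\}$ is almost surely a Lebesgue null set.

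The actual iterate $\theta_T$ has a density and is independent of the later batches. Hence
\[
\P(\theta_T\in O,\ \theta_t\to\theta_\infty\in\mathcal Z)\le\P(\theta_T\in O\setminus\mathcal G)=o(1).
\]
If $\theta_t\to\theta_\infty\in\mathcal Z$, then $\theta_T\in O$ for all large $T$. Letting $T\to\infty$ and then $\varrho\to0$ completes the proof. \hfill$\square$

\section{Analysis of kernel models}

\begin{lemma}\label{lem:affine}
Suppose the $r_i$ are affine in $\theta$ and satisfy the bounds of Definition \ref{def:reg} at the point $\theta_0$. For a schedule of order $k$ with $\eta_t\to0$, the iterates are almost surely bounded, and $\sup_t\E|\theta_t-\theta_0|^2\le C$. The constant depends only on $k,\Lambda,N,\mu$ and the schedule.
\end{lemma}

\begin{proof}
Let $\theta^\circ$ be the projection of $\theta_0$ onto $\cM_k$, so that $|\theta^\circ-\theta_0|\le C$. Let $r^\circ$ be the residual at $\theta^\circ$, and put $d_t=|\theta_t-\theta^\circ|$. Taylor's formula gives $\|r^\circ\|_2\le C\sigma^{k+1}$. Since $r$ is affine,
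\[
2\langle\theta_t-\theta^\circ,\nabla\oL_{\sigma_t}\rangle=2\langle r-r^\circ,r\rangle_{L^2(\nu)}\ge\|r\|_2^2-C\sigma_t^{2k+2}.
\]
The gradient $\nabla r$ does not depend on $\theta$, and $\rho_{k+1}$ is affine in $\theta$. So \eqref{eq:expand} gives
\[
\|g_t\|_2\le C\|r\|_4\le C\|r\|_2+C\sigma_t^{k+1}(1+d_t).
\]
Once $\eta_t$ is small, it follows that
\[
\E_td_{t+1}^2\le d_t^2+C\eta_t\sigma_t^{2k+2}(1+d_t^2).
\]
For the finitely many earlier steps, $\E_td_{t+1}^2\le C(1+d_t^2)$. Iterating gives the moment bound, and the Robbins--Siegmund theorem gives boundedness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kernel}]
Here $\cU_k=\R^p$, so Lemma \ref{lem:affine} gives $\P(\cE_k)=1$. The cascade has finite length by \eqref{eq:length}. Its velocities lie in the range of $DJ_k^\cT$, which is normal to $\cM_k$, and it ends in $\cM_k$. Its endpoint is therefore the orthogonal projection of $\theta_0$.
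\end{proof}

\section{Analysis of wide networks}

Let $r_i^\lin(\theta,z)=r_i(\theta_0,z)+Dr_i(\theta_0,z)(\theta-\theta_0)$. We need a version of the linearization estimates of \cite{Lee,LZB} that includes all derivatives and unbounded inputs.

\begin{lemma}\label{lem:wide}
Fix integers $k,n\geq0$ and $\delta>0$. There is $\Lambda$ such that for every $R$ and all large $m$, with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] $|\partial_z^\alpha r_i(\theta_0,z)|+|\partial_z^\alpha\nabla r_i(\theta_0,z)|\le\Lambda(1+|z|)^\Lambda$ for all $z$ and $|\alpha|\le n$;
\item[(ii)] $|DJ_{k+1}(\theta_0)^\cT w|\ge|w|/\Lambda$ for all $w$;
\item[(iii)] $\|D^a\partial_z^\alpha(r_i-r_i^\lin)(\theta,z)\|_{\mathrm{op}}\le m^{-1/4}(1+|z|)^{C}$ for all $z$, $|\theta-\theta_0|\le R$ and $a,|\alpha|\le n$, with $C$ independent of $m$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:wide}}

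Fix $i$ and regard all activations as functions of $(\theta,z)$ through $x=T_i(z)$. A subscript $0$ denotes the value at $\theta_0$. We use the standard facts that $\|W_0^l\|_{\mathrm{op}}/\sqrt m$ has bounded moments and is at most $3$ with probability tending to $1$. We also use the Sobolev inequality on unit cubes, which for Hilbert space valued $G$ gives
\begin{equation}\label{eq:sobolev}
\sup_z\frac{|G(z)|}{(1+|z|)^{s}}\le C_s\sum_{|\alpha|\le d}\int\frac{|\partial^\alpha G(z)|}{(1+|z|)^{s}}\,dz .
\end{equation}
With Minkowski's inequality, this turns moment bounds that are polynomial in $z$ into moment bounds on a weighted supremum.

\emph{Tame vectors.} Call a random map $G(\theta,z)\in\R^m$ \emph{$\ell^s$-tame} if for all $a,\alpha$ there is $C$ such that, for every $\epsilon>0$, with probability tending to $1$,
\[
\big\|D^a\partial_z^\alpha G(\theta,z)[w_1,\dots,w_a]\big\|_{\ell^s}\le m^\epsilon(1+|z|)^C
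\]
for all $z$, all $|\theta-\theta_0|\le R$ and all unit vectors $w_1,\dots,w_a$. An $\ell^2$-tame map is $\ell^\infty$-tame. By the product rule, the coordinatewise product of an $\ell^\infty$-tame map and an $\ell^s$-tame map is $\ell^s$-tame, and that of two $\ell^2$-tame maps is $\ell^1$-tame. By the chain rule, applying coordinatewise a function with bounded derivatives of all positive orders preserves $\ell^\infty$-tameness.

\emph{Forward pass.} Given layer $l$, each coordinate of $\partial^\alpha h_0^{l+1}$ is a centered Gaussian with variance at most $1+m^{-1}|\partial^\alpha\phi(h_0^l)|^2$. By induction and H\"older's inequality, each coordinate of $\partial^\alpha h_0^l(z)$ has $L^q$ norm at most $C_{q,\alpha}(1+|z|)^{C_\alpha}$ for every $q$. By \eqref{eq:sobolev} and a union bound with $q>1/\epsilon$, the map $h_0^l$ is $\ell^\infty$-tame.

\emph{Backward pass.} Put $S^l=\operatorname{diag}\phi'(h_0^l)$ and
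\[
B^l=S^L\frac{W_0^L}{\sqrt m}\cdots S^{l+1}\frac{W_0^{l+1}}{\sqrt m},\qquad B^L=\Id,\qquad \pi^l=W_0^{L+1}B^l .
\]
The derivative of $f$ with respect to $h^l$ at $\theta_0$ is $\lambda^l=m^{-1/2}\pi^lS^l$ for $l\le L$, and $\lambda^{L+1}=1$. Given the hidden layers, each coordinate of $\partial^\alpha\pi^l$ is a centered Gaussian with standard deviation at most $\|\partial^\alpha B^l\|_{\mathrm{op}}$. With probability tending to $1$ this is at most $m^\epsilon(1+|z|)^C$ for all $z$. Applying \eqref{eq:sobolev} and a union bound conditionally shows that $\pi^l$ is $\ell^\infty$-tame. Hence $\lambda^l$ is $\ell^2$-tame.

\emph{Proof of (i).} The forward moment bound covers $f=h_0^{L+1}$. The blocks of $\nabla f$ are $\lambda^l$, $\lambda^1\otimes x$ and $\lambda^{l+1}\otimes m^{-1/2}\phi(h_0^l)$. Given the hidden layers, $|\partial^\alpha\lambda^l|^2$ has mean $m^{-1}\|\partial^\alpha(B^lS^l)\|_F^2$. By the product rule and H\"older's inequality for normalized Schatten norms, the square root of this mean is bounded by a finite sum of products of factors
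\[
m^{-1/2}\|W_0^{l'}\|_{\mathrm{op}}\qquad\text{and}\qquad m^{-1/(2L)}\big\|\partial^{\alpha'}\phi'(h_0^{l'})\big\|_{\ell^{2L}} .
\]
These factors, and $m^{-1/2}|\partial^\alpha\phi(h_0^l)|$, have all moments bounded by polynomials in $|z|$, uniformly in $m$. Hence so is $\E|\partial^\alpha\nabla f|^2$. Now \eqref{eq:sobolev} and Markov's inequality give (i).

\emph{Proof of (iii).} Write $\bar h^l=h^l-h_0^l$, and likewise $\bar W^l$ and $\bar b^l$. Then $\phi(h^l)-\phi(h_0^l)=S^l\bar h^l+E^l$, where coordinatewise
\[
E^l=(\bar h^l)^2\int_0^1(1-s)\phi''(h_0^l+s\bar h^l)\,ds .
\]
We have $\bar h^1=\bar W^1x+\bar b^1$ and
\[
\bar h^{l+1}=m^{-1/2}(W_0^{l+1}+\bar W^{l+1})(S^l\bar h^l+E^l)+m^{-1/2}\bar W^{l+1}\phi(h_0^l)+\bar b^{l+1}.
\]
By induction, $\bar h^l$ is $\ell^2$-tame and $E^l$ is $\ell^1$-tame. Unrolling the recursion and removing its part linear in $\theta-\theta_0$ gives the exact identity
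\[
r_i-r_i^\lin=m^{-1/2}\sum_{l=1}^L\Big(\pi^lE^l+\lambda^{l+1}\bar W^{l+1}(S^l\bar h^l+E^l)\Big).
\]
The first term pairs an $\ell^\infty$-tame vector with an $\ell^1$-tame vector. The second pairs two $\ell^2$-tame vectors through $\bar W^{l+1}$, which is bounded in operator norm together with its derivatives. This proves (iii).

\emph{Proof of (ii).} For a function $h$ of the input, let $\mathsf J(h)=(\partial^\alpha(h\circ T_i)(0))_{i\le N,\,|\alpha|\le k+1}$. Put
\[
\Sigma_m^l=\frac1m\sum_{a=1}^m\mathsf J(\phi(h^l_{0,a}))\,\mathsf J(\phi(h^l_{0,a}))^\cT .
\]
Keeping only the derivatives in $W^{L+1}$ shows that $DJ_{k+1}DJ_{k+1}^\cT\succeq\Sigma_m^L$ at $\theta_0$. Given layer $l$, the vectors $\mathsf J(h^{l+1}_{0,a})$ are independent centered Gaussians with covariance $\Sigma^l_m+\mathsf J(1)\mathsf J(1)^\cT$. Also $\mathsf J(\phi(h))$ is a smooth function of $\mathsf J(h)$ with polynomial growth. By induction and Chebyshev's inequality, $\Sigma_m^l$ converges in probability to a deterministic matrix $\Sigma^l$. It remains to show that each $\Sigma^l$ is positive definite.

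Suppose $w^\cT\Sigma^1w=0$. By continuity, $\langle w,\mathsf J(\phi(\omega\cdot x+b))\rangle=0$ for all $\omega$ and $b$. Differentiating at $\omega=0$ gives $\phi^{(|\alpha|)}(b)\langle w,\mathsf J(x^\alpha)\rangle=0$ for every monomial $x^\alpha$. As $\phi$ is not a polynomial, $w$ is orthogonal to $\mathsf J(h)$ for all polynomials $h$. Polynomials realize arbitrary finite jets at the distinct points $x_i$, and each $T_i$ has a smooth local left inverse. So $\mathsf J$ maps the polynomials onto the whole space, and $w=0$.

If $\Sigma^l$ is positive definite, the limiting Gaussian vector in layer $l+1$ has full support. Choose $b$ with $\phi'(b)\ne0$. At the jet of the constant function $b$, the map $\mathsf J(h)\mapsto\mathsf J(\phi(h))$ has derivative $\phi'(b)\Id$. Its image therefore lies in no hyperplane, and $\Sigma^{l+1}$ is positive definite. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:wide}}

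Fix $\delta\in(0,1)$, take $\Lambda$ from Lemma \ref{lem:wide} with $n=k+5$, and condition on an initialization satisfying that lemma. The radius $R$ is chosen below, independently of $m$. We compare with the linearized model up to a fixed time $T$ and use Theorem \ref{thm:cascade} afterwards.

Let $\theta_t^\lin$ be the iterates for $r^\lin$, with the same batches. By Lemma \ref{lem:affine} there is $R_1$, independent of $m$ and $T$, with $\P(|\theta_T^\lin-\theta_0|\le R_1-1)\ge1-\delta$ for every $T$.

On any fixed ball about $\theta_0$, for large $m$, Lemma \ref{lem:wide} bounds the singular values of $DJ_{k+1}$ below by $1/(2\Lambda)$. It also gives $|u_{\le k}(\theta,0)|\le C(1+|\theta-\theta_0|)$, with $C$ independent of the radius. By \eqref{eq:length}, each flow of the cascade multiplies $1+|\theta-\theta_0|$ by at most a constant $C_1$ while it remains in the ball. Put $R_2=C_1^{k+1}(1+R_1)$ and $R=R_2+2$. Then every cascade started in $B(\theta_0,R_1)$ stays in $B(\theta_0,R_2)$. Moreover, $B(\theta_0,R_2+1)$ lies in $\cU_{k+1}$ and is $(k,\Lambda')$-regular, with $\Lambda'$ independent of $m$ and $T$.

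Now choose $T$ so that the schedule restricted to $t\ge T$ has size at most $\eps(\delta,k,\Lambda',N,\mu)$. For this fixed $T$, we have $\theta_T-\theta_T^\lin\to0$ in probability as $m\to\infty$. Indeed, the finitely many samples used before time $T$ and the distances $|\theta_t^\lin-\theta_0|$ for $t\le T$ are tight. For bounded samples, the linearized update is Lipschitz uniformly in $m$ by (i). It differs from the true update by $o(1)$ on every fixed ball, because the proof of (iii) holds with probability tending to $1$ for every radius. The claim follows by induction on $t$.

Thus $\theta_T\in B(\theta_0,R_1)$ with probability at least $1-2\delta-o(1)$. Apply Theorem \ref{thm:cascade} from time $T$. With probability at least $1-3\delta-o(1)$, the iterates converge to a point of $\cM_k\cap B(\theta_0,R_2+1)\subset\cM_k\cap\cU_{k+1}$. Since $\delta$ is arbitrary, the first assertion follows. For generic learning rates, Lemma \ref{lem:density} and Corollary \ref{cor:iff} give $\theta_\infty\notin\cM_{k+1}$. The exceptional learning rates for all widths together still form countable sets.

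Finally, if the whole schedule has size at most $\eps(\delta,k,\Lambda',N,\mu)$, we may take $T=0$. Then $|\theta_\infty-\Phi(\theta_0)|\le\delta$ with probability at least $1-2\delta$ for large $m$. The cascade has bounded length, and its velocity at $\theta$ lies in the range of $DJ_k(\theta)^\cT$. By (ii) and (iii), the projection onto that range differs by $o(1)$ from its value at $\theta_0$. So the component of $\Phi(\theta_0)-\theta_0$ in $\ker DJ_k(\theta_0)$ is $o(1)$. By (iii) again,
\[
0=J_k(\Phi(\theta_0))=J_k(\theta_0)+DJ_k(\theta_0)(\Phi(\theta_0)-\theta_0)+o(1).
\]
Together these give $\Phi(\theta_0)=\theta^\circ+o(1)$. Replacing $\delta$ by $\delta/2$ completes the proof. \hfill$\square$

\end{document}
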